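# END-TO-END GRADIENT FLOW ON WHITENED LINEAR RECURRENT NETWORKS LEARNS WEIGHTED AUTOMATA AT MINIMAL WIDTH FROM GENERIC INITIALIZATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We analyze a linear recurrent network with one transition matrix per symbol, trained end to end on the population squared error of a scalar output. Words have geometric length and independent symbols from an alphabet of size at least two. The target is square-integrable and has Hankel rank $r$, and the weights are constrained so that the hidden state is whitened. With complex weights, for **every** such target and **every** width $d\ge r$, gradient flow converges from an open dense set of initializations to a model that is exact on all words. No narrower model is exact. The training uses no prefix table, stop-gradient, or injected noise. The loss can have saddles of arbitrarily high order, so strict-saddle theory does not apply. Using the recent non-oscillation theorem for analytic gradient flows, we show that a generic failing trajectory would leave some hidden states free to move, and that this freedom is incompatible with stationarity. With real or complex weights and almost every target, we also prove that gradient flow and small fixed-step gradient descent succeed from almost every initialization. Convergence is eventually exponential. We do not bound the time before this phase begins.

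## 1 INTRODUCTION

A recurrent network trained on sequence scores receives no description of the state it should maintain. The state, its update rule, and its readout must all be inferred from one error signal. For a weighted automaton, the required state is well understood: its dimension is the rank of the Hankel matrix of the target. Does joint gradient training find this state when the network has no more dimensions than the target needs?

Spectral methods recover weighted automata, equivalently linear second-order recurrent networks, from a Hankel block of full rank (Balle et al., 2012; Rabusseau et al., 2019). For time-invariant systems, the stationary points of output-error objectives were studied by Söderström & Stoica (1982) and Baratchart & Olivi (1998). Hardt et al. (2018) proved convergence of projected gradient methods under a condition on the poles, which extra states can relax. First-order optimality conditions are classical for linear and bilinear systems (Wilson, 1970; Benner & Breiten, 2012). Furman et al. (2026) showed that minimum-norm local minima of tree tensor networks are global for realizable targets. Landscape results alone do not imply convergence. Gradient methods avoid strict saddles (Lee et al., 2019), but a degenerate saddle can attract an open set, as the function $a^3$ shows.

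Our starting point is Anonymous (2027), which learns a minimal realization from a complete Hankel block. That method stores a free state vector for each selected prefix and prevents downstream losses from updating upstream parameters. For its objective, every fixed positive amount of feedback creates an open basin of failure. We consider a network that computes its own states, with all parameters following the gradient of the prediction error. Our whitening constraint is the input-normal form of system identification and the canonical form of matrix product states (Hanzon et al., 2006; Pérez-García et al., 2007). The main external tool is the finiteness conjecture stated in Kurdyka et al. (2000), proved in a recent preprint (arXiv:2612.21513; see also arXiv:2612.33902).

We make three contributions. **First**, we identify an algebraic obstruction at nonoptimal critical points: sufficiently many states that do not affect the output cannot all move freely while the point stays critical. **Second**, we prove that generic gradient trajectories retain their freedom in directions of integrable curvature. For complex weights, these results exclude open basins of failure for every target and every $d\ge r$ (Theorem 11). **Third**, for almost every target we classify the degenerate saddles and obtain almost-sure convergence, including for real weights and small fixed steps (Theorem 14).

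## 2 WHITENED MODELS AND HANKEL COORDINATES

Let $\mathbb K\in\{\mathbb R,\mathbb C\}$ and let the alphabet be $\{1,\dots,k\}$. A model of width $d$ consists of $\alpha\in\mathbb K^{1\times d}$, $A_x\in\mathbb K^{d\times d}$, and $c\in\mathbb K^d$. For $w=x_1\cdots x_\ell$, set $A_w=A_{x_1}\cdots A_{x_\ell}$. The state is $h(w)=\alpha A_w$ and the score is $g(w)=h(w)c$. Matrix norms are Frobenius norms.

Words are drawn with probability $\mu(w)=p_0p_{x_1}\cdots p_{x_\ell}$, where the $p_i$ are positive and sum to one. The risk is $\frac12\mathbb E|g-f|^2$. We absorb $\sqrt{\mu}$ into $f$, $\sqrt{p_0}$ into $\alpha$, and $\sqrt{p_x}$ into $A_x$. This preserves Hankel rank and turns the risk into $\frac12\sum_w|g(w)-f(w)|^2$.

**Assumption 1 (Realizable target).** *We have $k\ge2$ and $\|f\|^2=\sum_w|f(w)|^2<\infty$. The Hankel matrix $(f(uv))_{u,v}$ has rank $r$, with $1\le r\le d$.*

Every bounded target, such as the indicator of a regular language, is square-summable after the rescaling.

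**Definition 2 (Whitened model).** Stack $\alpha,A_1,\dots,A_k$ into $V\in\mathbb K^{(1+kd)\times d}$. The whitened models form the manifold $\mathcal M=\{\theta=(V,c):V^*V=I_d\}$, with the induced Euclidean metric. A model is *reachable* if its states span $\mathbb K^{1\times d}$.

Fix a minimal realization $f(w)=\beta B_w\gamma$ and put $z(w)=\beta B_w$. Choose its basis so that $\sum_wB_w\gamma(B_w\gamma)^*=I_r$. Then $P_f=\sum_wz(w)^*z(w)$ has eigenvalues $\sigma_1^2\ge\dots\ge\sigma_r^2>0$, the squared Hankel singular values. Define

$$X=\sum_wz(w)^*h(w),\qquad K=\sum_wA_wc\,(B_w\gamma)^*,\qquad \Lambda=KX,$$

$$G=[\beta^*,B_1^*X,\dots,B_k^*X],\qquad Y=G-XV^*.$$

These matrices are used only in the analysis. Set

$$\mathcal L(\theta)=\tfrac12\|f\|^2-\operatorname{Re}(\gamma^*Xc)+\tfrac12\|c\|^2 .$$

**Proposition 3 (The risk as a one-step residual).** *The function $\mathcal L$ is rational, analytic, and proper on $\mathcal M$, and it bounds the risk from above. Reachable models form an open set of full measure. On this set, $\sum_wh(w)^*h(w)=I_d$ and $\mathcal L$ equals the risk. Everywhere on $\mathcal M$,*

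$$\mathcal L=\tfrac12\|c-X^*\gamma\|^2+\tfrac12\|Y\|^2,\tag{1}$$

$$\|\nabla\mathcal L\|^2=\|c-X^*\gamma\|^2+\|KY\|^2+\tfrac14\|\Lambda-\Lambda^*\|^2.\tag{2}$$

Thus $\mathcal L$ is the analytic extension of the risk across a null set. We train with the Riemannian gradient flow $\dot\theta=-\nabla\mathcal L(\theta)$. The blocks of $Y$ are $\beta^*-X\alpha^*$ and $B_x^*X-XA_x^*$, so $Y$ measures the one-symbol inconsistency between model and target. A critical point is nonoptimal exactly when $Y\ne0$.

**Proposition 4 (Terminal rate).** *If a trajectory converges to a point with $\mathcal L=0$, then $\mathcal L(\theta(t))=O(e^{-2\varrho t})$ for every $\varrho<\min\{1,\sigma_r^2\}$.*

## 3 SILENT STATES AT NONOPTIMAL CRITICAL POINTS

At a critical point, equation 2 gives $\operatorname{rank}K+\operatorname{rank}Y\le r$. This is a multi-symbol analogue of the error-rank bound of Baratchart & Olivi (1998). It says that a nonoptimal critical model leaves some of its states unused.

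**Definition 5 (Silent subspace).** A subspace $N\subseteq\mathbb K^{1\times d}$ is *silent* if $NA_x\subseteq N$ for all $x$ and $Nc=0$. Let $\Pi$ be its orthogonal projector. Its *leaf* is

$$\{(V',c)\in\mathcal M:V'(I-\Pi)=V(I-\Pi)\}.$$

Its *free directions* are the tangent vectors $(\Delta,0)$ with $V^*\Delta=0$ and all rows of $\Delta$ in $N$.

A leaf is a connected Stiefel manifold on which $g$, $K$, and $\mathcal L$ are constant. The gradient need not be constant on it.

**Proposition 6 (Silent states expose the residual).** *Suppose $Y\ne0$ and $N$ is silent with dimension $j\ge1$. Then some point of the leaf satisfies $\gamma^*X\Pi\ne0$ or $\operatorname{rank}Y>j$.*

The dynamics will supply only infinitesimal information, so we need a stronger statement. Let $\mathbb F\subset\mathbb R$ be the countable real closed field generated by the real and imaginary parts of the entries of $(\beta,B_x,\gamma)$. Regard $\theta$ as a real vector and define

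$$T(\theta)=\bigcap\{\ker d\psi_\theta:\ \psi\text{ a polynomial over }\mathbb F,\ \psi(\theta)=0\}.$$

These are the directions that preserve, to first order, every algebraic relation satisfied by $\theta$.

**Theorem 7 (Obstruction to free motion).** *Let $\mathbb K=\mathbb C$. At a critical point $\theta$ with $Y\ne0$, no silent subspace of dimension at least $\operatorname{rank}Y$ has all its free directions in $T(\theta)$.*

The difficulty is that a manifold can be tangent to a family of leaves without containing any of them. The proof rules this out by using the presence of at least two symbols.

## 4 GLOBAL CONVERGENCE FOR EVERY TARGET

### 4.1 Generic trajectories and neutral directions

We use the following result as a black box.

**Theorem 8 (Non-oscillation; arXiv:2612.21513).** *Let a gradient trajectory of a real analytic function on an open subset of $\mathbb R^n$ converge to a point of that subset. For every semialgebraic set, the trajectory eventually stays inside the set or eventually stays outside it.*

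This applies on $\mathcal M$ after composing $\mathcal L$ with the nearest-point projection onto $\mathcal M$. By the Łojasiewicz inequality, each trajectory has finite length and converges to a critical point $\theta_\infty$ at rate $O(t^{-\delta})$ for some $\delta>0$.

Write $\mathcal H$ for the Riemannian Hessian and $\mathcal H[\zeta]=\langle\zeta,\mathcal H\zeta\rangle$. Along a trajectory, let $\kappa(t)=\max\{0,-\lambda_{\min}(\mathcal H)\}$. A tangent field $\zeta(t)$, defined for large $t$, is *neutral* if $\|\dot\zeta\|$ and the positive part of $\mathcal H[\zeta]$ are integrable.

**Theorem 9 (Generic trajectories).** *For all initializations outside a meagre subset of $\mathcal M$:*

- *(i) $\kappa$ is integrable;*
- *(ii) the limit of every neutral field lies in $T(\theta_\infty)$.*

### 4.2 Formation of an exact realization

**Proposition 10 (Neutral silent states).** *Let $\mathbb K=\mathbb C$ and suppose $\kappa$ is integrable. Then $\theta_\infty$ has a silent subspace of dimension at least $d-r+\operatorname{rank}Y(\theta_\infty)$ whose free directions are spanned by limits of neutral fields.*

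Up to terms of order $\kappa$, the curvature acting on these states is integrable because the trajectory has finite length. This holds however slowly the trajectory converges.

**Theorem 11 (Global convergence at minimal width).** *Under Assumption 1, let $\mathbb K=\mathbb C$. There is an open dense subset of $\mathcal M$ from which gradient flow converges to a model with $g(w)=f(w)$ for every word $w$. Along these trajectories, the risk is $O(e^{-2\varrho t})$ for every $\varrho<\min\{1,\sigma_r^2\}$.*

**Corollary 12 (Minimal realization).** *At each such limit, the quotient by $\{\nu:\nu A_wc=0\text{ for all }w\}$ is an exact realization of dimension $r$. If $d=r$, the trained model is itself minimal.*

## 5 ALMOST-SURE CONVERGENCE AND FIXED-STEP EXTENSION

Minimal square-summable triples $(\beta,B_x,\gamma)$ form an open subset of $\mathbb K^{kr^2+2r}$. "Almost every target" refers to Lebesgue measure on this set. A *degenerate saddle* is a critical point with $Y\ne0$ and $\mathcal H\succeq0$.

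**Theorem 13 (Degenerate saddles are detached).** *Under Assumption 1, let $\mathbb K\in\{\mathbb R,\mathbb C\}$. For almost every target, each degenerate saddle has the form*

$$\alpha=(\alpha_0,0),\qquad A_x=\operatorname{diag}(A_x^0,A_x^N),\qquad c=(c_0;0)$$

*after a unitary change of basis, where the first block has width $s=\operatorname{rank}K<r$. Moreover, $\ker\mathcal H$ is the tangent space of an analytic submanifold on which $\mathcal L$ is constant.*

Fixed-step descent replaces $\theta$ by $\theta-\varepsilon\nabla\mathcal L(\theta)$ and then replaces $V$ by $V(V^*V)^{-1/2}$.

**Theorem 14 (Almost-sure convergence).** *Let $k\ge2$ and $\mathbb K\in\{\mathbb R,\mathbb C\}$. For almost every target of rank $r$ and every $d\ge r$, gradient flow converges to an exact realization from almost every point of $\mathcal M$. For each $R\ge\|f\|$ there is $\varepsilon_0>0$ such that the same holds for descent with any fixed step $\varepsilon\in(0,\varepsilon_0)$, from almost every initialization with $\|c\|\le R$. In both cases the risk eventually decays exponentially.*

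The proofs in this section do not use Theorem 8.

## 6 EXAMPLE AND DISCUSSION

Let $f$ be the indicator of the word $1^\ell$, with $\ell\ge2$ and $r=\ell+1$. Then

$$\mathcal L=\tfrac12+\tfrac12\|c\|^2-\operatorname{Re}(\alpha A_1^\ell c).$$

Every point with $A_1=0$ and $c=0$ is a degenerate saddle. Within distance $\delta$ of it, the loss drops by at most $\delta^{2\ell}/2$. No fixed number of derivatives therefore detects descent for all targets. Theorem 11 nevertheless covers this target at width $\ell+1$.

The theorem also clarifies the obstruction found by Anonymous (2027). An open basin of failure is a feature of the objective and parameterization used there, and joint training does not force one to exist.

## 7 LIMITATIONS

The results concern the population risk of an exactly realizable target, a memoryless word distribution, and whitened weights. They give no finite-sample guarantee and no bound on the time spent near saddles. Theorem 11 requires complex weights, continuous time, and the preprint quoted as Theorem 8. Its exceptional set is closed and nowhere dense. We prove that this set has measure zero only for almost every target.

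## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

Appendices A–D prove every numbered result except the quoted Theorem 8. No claim depends on numerical experiments.

## REFERENCES

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16, 2005.

Anonymous. Gradient-based learning of minimal predictive realizations from finite Hankel blocks. Submission to ICLR, 2027.

arXiv:2612.21513. Non-oscillation of real analytic gradient trajectories. Preprint, 2026.

arXiv:2612.33902. Non-oscillation of gradient trajectories for definable potentials. Preprint, 2026.

B. Balle, A. Quattoni, and X. Carreras. Local loss optimization in operator models: a new insight into spectral learning. *ICML*, 2012.

L. Baratchart and M. Olivi. Critical points and error rank in best $H_2$ matrix rational approximation of fixed McMillan degree. *Constr. Approx.*, 14, 1998.

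P. Benner and T. Breiten. Interpolation-based $H_2$-model reduction of bilinear control systems. *SIAM J. Matrix Anal. Appl.*, 33, 2012.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

Z. Furman, S. Wäldchen, Y. Bei, and L. Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057, 2026.

B. Hanzon, M. Olivi, and R. Peeters. Balanced realizations of discrete-time stable all-pass systems and the tangential Schur algorithm. *Linear Algebra Appl.*, 418, 2006.

M. Hardt, T. Ma, and B. Recht. Gradient descent learns linear dynamical systems. *JMLR*, 19, 2018.

M. Hirsch, C. Pugh, and M. Shub. *Invariant Manifolds*. Springer, 1977.

K. Kurdyka, T. Mostowski, and A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.*, 152, 2000.

J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 176, 2019.

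N. Levinson. The asymptotic nature of solutions of linear systems of differential equations. *Duke Math. J.*, 15, 1948.

D. Pérez-García, F. Verstraete, M. Wolf, and J. I. Cirac. Matrix product state representations. *Quantum Inf. Comput.*, 7, 2007.

G. Rabusseau, T. Li, and D. Precup. Connecting weighted automata and recurrent neural networks through spectral learning. *AISTATS*, 2019.

M. Rosenlicht. The rank of a Hardy field. *Trans. Amer. Math. Soc.*, 280, 1983.

T. Söderström and P. Stoica. Some properties of the output error method. *Automatica*, 18, 1982.

D. A. Wilson. Optimum solution of model-reduction problem. *Proc. IEE*, 117, 1970.

## A PROOFS FOR WHITENED MODELS AND HANKEL COORDINATES

*Proof of Proposition 3.* By minimality, each entry of $B_w$ is a fixed finite combination of values $f(uwv)$. Hence $\sum_w\|B_w\|^2<\infty$. The sequence $\sum_{|w|=\ell}\|B_w\|^2$ is submultiplicative and tends to zero, so it decays geometrically.

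Iterating $V^*V=I$ gives

$$\sum_{|w|<\ell}h(w)^*h(w)+\sum_{|w|=\ell}A_w^*A_w=I.$$

Thus $P=\sum_wh(w)^*h(w)\preceq I$ and $\sum_{|w|=\ell}\|A_w\|^2\le d$. Let $\mathcal U$ be the span of the states. The argument used for $B$ shows that

$$\textstyle\sum_{|w|=\ell}\|A_w|_{\mathcal U}\|^2\ \text{ decays geometrically.}\tag{3}$$

For a reachable model this gives $P=I$. The risk always equals $\mathcal L-\frac12c^*(I-P)c$. Unreachable models form an analytic subset of the connected manifold $\mathcal M$. This subset is proper, since a one-symbol delay line is reachable and whitened.

By Cauchy–Schwarz, $\mathcal R(C)=\sum_wB_w^*CA_w$ converges and inverts $C\mapsto C-\sum_xB_x^*CA_x$. The same argument applies to $K$. Thus $X$ and $K$ are the unique solutions of

$$X=\beta^*\alpha+\sum_xB_x^*XA_x=GV,\qquad K=c\gamma^*+\sum_xA_xKB_x^*.\tag{4}$$

They are rational and analytic in $\theta$. Since $X$ is bounded, $\mathcal L$ is proper.

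Equation 4 gives $Y=G(I-VV^*)$ and $GG^*=XX^*+YY^*$. Consequently $D=P_f-XX^*$ satisfies $D=YY^*+\sum_xB_x^*DB_x$. Our normalization yields $\gamma^*D\gamma=\|Y\|^2$, which proves equation 1.

In a tangent direction $(\Delta,u)$, the derivative of $X$ is $X'=\mathcal R(G\Delta)$. Hence

$$d\mathcal L=\operatorname{Re}\,(c-X^*\gamma)^*u-\operatorname{Re}\operatorname{tr}(KG\Delta).$$

Since $KG=\Lambda V^*+KY$, the $V$-component of the Riemannian gradient is $-(KY)^*-\frac12V(\Lambda^*-\Lambda)$. This proves equation 2. □

We record two further identities. Write $Y_x$ and $\Delta_x$ for the blocks indexed by the symbol $x$. Equation 4 implies

$$\Lambda=cc^*+\sum_xA_x\Lambda A_x^*+c(X^*\gamma-c)^*+\sum_xA_xKY_x.\tag{5}$$

Geodesics satisfy $\ddot V=-V\dot V^*\dot V$. Differentiating equation 4 twice therefore gives

$$\mathcal H[\Delta,u]=\|u\|^2+\operatorname{Re}\operatorname{tr}(\Delta\Lambda\Delta^*)-2\operatorname{Re}\Big(\gamma^*X'u+\sum_x\operatorname{tr}(KB_x^*X'\Delta_x)\Big).\tag{6}$$

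Since the vectors $B_w\gamma$ span $\mathbb K^r$, we also have the following fact.

**(O)** *No nonzero subspace annihilated by $\gamma^*$ is invariant under all $B_x^*$.*

*Proof of Proposition 4.* If $\mathcal L=0$, then $g=f$, so $h(u)K=\sum_vf(uv)(B_v\gamma)^*=z(u)$. Therefore $K^*K\succeq K^*PK=P_f\succeq\sigma_r^2I$. By equations 1 and 2, $\|\nabla\mathcal L\|^2\ge2\varrho\mathcal L$ near this point. Gronwall's inequality gives the rate. □

## B PROOFS FOR SILENT STATES

*Proof of Proposition 6.* Suppose $\gamma^*X\Pi=0$ throughout the leaf. Choose coordinates in which $N$ is spanned by the last $j$ coordinate rows. The first $d-j$ states evolve autonomously and form a whitened model $V^{(0)}$, possibly of width zero. We construct a point of the leaf by appending $j$ states one at a time.

For the current model $V^{(i)}$, let $\mathcal W_i=(\operatorname{range}V^{(i)})^\perp$ and $R_i=\operatorname{range}Y^{(i)}=G^{(i)}\mathcal W_i$. We have $R_0\ne0$. Otherwise $X=[X^{(0)},0]$ would solve equation 4 for the original model and give $Y=0$.

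A new state is a unit column $v=(\zeta,a)\in\mathcal W_i\oplus\mathbb K^k$, where $a$ contains its self-loop weights. The new column $\xi$ of $X$ is the unique solution of $\xi=T_\xi v$, where

$$T_\xi(\zeta',a')=G^{(i)}\zeta'+\sum_xa_x'B_x^*\xi .$$

Moreover, $R_{i+1}=T_\xi(v^\perp)$.

With $a=0$, the column $\xi$ can point in any direction of $R_i$. Our supposition therefore gives $\gamma^*R_i=0$ for $i<j$. By (O), we can choose $v=(\zeta,0)$ so that some $B_x^*\xi$ lies outside $R_i$. Then $\operatorname{rank}T_\xi>\dim R_i$.

If $T_\xi$ is injective, then $\dim R_{i+1}=\dim\mathcal W_i+k-1>\dim R_i$. Otherwise take $0\ne(\zeta',a')\in\ker T_\xi$. If $\zeta'\not\perp\zeta$, then $T_\xi(v^\perp)=\operatorname{range}T_\xi$. If $\zeta'\perp\zeta$, replace $v$ by

$$\big(b(\zeta+\epsilon\zeta'),\ \epsilon a'\big),$$

where $\epsilon>0$ is small and $b>0$ normalizes the vector. The new column of $X$ is $b\xi$. The kernel of $T_{b\xi}$ contains $(b\zeta',a')$, which is not orthogonal to the new $v$. Again $R_{i+1}=\operatorname{range}T_\xi$.

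The dimension increases at every step, so $\dim R_j\ge j+1$. □

*Proof of Theorem 7.* Suppose $N$ is a counterexample at $\theta_*$. Let $S$ be a small $\mathbb F$-semialgebraic neighborhood of $\theta_*$ in the common zero set of the $\mathbb F$-polynomials that vanish at $\theta_*$. We use three standard facts:

- $S$ is an analytic manifold with tangent space $T(\theta_*)$ at $\theta_*$.
- Every $\mathbb F$-semialgebraic property of $\theta_*$ holds nearby in $S$.
- Every $\mathbb F$-semialgebraic map defined at $\theta_*$ is analytic nearby in $S$.

To see these, choose a transcendence basis over $\mathbb F$ among the coordinates of $\theta_*$. The other coordinates are simple roots of their minimal polynomials, and the basis lies in no lower-dimensional $\mathbb F$-semialgebraic set (Bochnak et al., 1998). We shrink $S$ finitely many times below.

Regard $M=\mathbb C^{1\times d}$ as a module under the $A_x$. If an invariant subspace $\Sigma$ varies differentiably with the transitions, its derivative $\Gamma:\Sigma\to M/\Sigma$ satisfies

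$$h\dot A_x\equiv\Gamma(hA_x)-\Gamma(h)A_x\pmod\Sigma,\qquad h\in\Sigma.\tag{7}$$

**Step 1: $N$ lies in the reachable space $\mathcal U$.** The space $\mathcal U$ varies analytically on $S$. Along a free direction, its derivative satisfies equation 7 and $\Gamma(\alpha)\equiv\dot\alpha$. Induction over words shows that $\Gamma$ takes values in $\bar N=(N+\mathcal U)/\mathcal U$.

Consider columns $\eta=(\eta_0;\eta_1;\dots;\eta_k)$ with $\eta_x^*\in\mathcal U$ and $\eta^*V=0$. They form a space of dimension at least $1+(k-1)\dim\mathcal U>\dim\mathcal U$. Choose $\nu_i\in N$ representing a basis of $\bar N$, and take free directions $\sum_i\eta^{(i)}\nu_i$ with such columns. The map $\Gamma$ linearly determines $\dot\alpha$ and $\dot A_x|_{\mathcal U}$ modulo $\mathcal U$, and hence determines every $\eta^{(i)}$. But $\Gamma$ lies in a space of dimension $\dim\mathcal U\cdot\dim\bar N$. Therefore $\bar N=0$.

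Now let $Z_1,\dots,Z_k$ be arbitrary matrices with rows in $N$, and put $Z=(0;Z_1;\dots;Z_k)$. By equation 3, the series $\Omega=-\sum_wA_w^*V^*ZA_w$ converges. Its rows lie in $N$, and

$$Z+\big(\alpha\Omega;\ (A_x\Omega-\Omega A_x)_x\big)$$

is a free direction. Take a curve in $S$ with this tangent and conjugate its transitions by $e^{t\Omega}$. The resulting curve has $\dot A_x=Z_x$. We may therefore differentiate any similarity-invariant identity valid on $S$ in the direction $Z$.

**Step 2: a simple submodule $\Sigma\subseteq N$ occurs only once among the composition factors of $M$.** Let $e$ be its multiplicity. By the density theorem, there is a noncommutative polynomial $q_0$ over $\mathbb Q[i]$ such that $q_0(A)$ has an eigenvalue that is simple on $\Sigma$ and absent from all nonisomorphic factors. Let $E$ be the spectral projector of $q_0(A)$ for a small rational disc containing only that eigenvalue. It has rank $e$, and $\Sigma E$ is a line $\mathbb C\nu$.

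For a noncommutative polynomial $q$, set

$$\chi(q)=e^{-1}\operatorname{tr}(Eq(A)),\qquad Q_q=Eq(A)E-\chi(q)E .$$

A composition series makes all $Q_q$ strictly triangular on the row space of $E$, and $\nu Q_q=0$. Let $\ell\ge1$ be least such that all products of $\ell$ of them vanish. This vanishing is an $\mathbb F$-semialgebraic property, because words of length at most $d^2$ span the algebra generated by the $A_x$. It therefore holds on $S$.

Differentiate in a direction $Z$ with rows in $\Sigma$. Along $A+tZ$, the subspace $\Sigma$ stays invariant and the quotient action is constant. Thus the derivative of $Eq(A)E$ has rows in $\Sigma$. Let $Z_q$ be this derivative multiplied on both sides by $E$. Its rows lie in $\mathbb C\nu$ and its trace is $e\dot\chi(q)$. Using $E\dot EE=0$, we obtain

$$E\dot Q_qE=Z_q-\dot\chi(q)E,\qquad Z_qQ_{q'}=0,\qquad \nu Z_q=e\dot\chi(q)\nu .$$

On the tensor algebra of the vector space of polynomials, define $\Phi(q_1\otimes\dots\otimes q_n)=EQ_{q_1}\cdots Q_{q_n}$. Let $\partial$ be the derivation with $\partial q=\dot\chi(q)$. Differentiating the vanishing products gives

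$$\Phi(\omega)Z_q=\Phi(\partial(\omega\otimes q)),\qquad \deg\omega=\ell-1.\tag{8}$$

Suppose $\dot\chi\ne0$. Then $\partial$ maps each degree onto the preceding one. Indeed, if $\partial a=1$, then

$$\omega=\partial\sum_{n\ge0}\frac{(-1)^n}{(n+1)!}\,a^{\otimes(n+1)}\otimes\partial^n\omega .$$

Equation 8 now shows that $\Phi(\omega)$ has rows in $\mathbb C\nu$ whenever $\deg\omega=\ell-1$. If $\ell=1$, this gives $e=1$. If $\ell\ge2$ and $\dot\chi(q)=0$, the left side of equation 8 vanishes. Surjectivity of $\partial$ then shows that every product of length $\ell-1$ ending in $Q_q$ is zero. The kernels of two independent functionals $\dot\chi$ span all polynomials, so their existence would contradict the minimality of $\ell$.

It remains to find two such functionals. The map $Z\mapsto\dot\chi$ is complex-linear. If $q$ annihilates $\Sigma$, then $e\dot\chi(q)=\operatorname{tr}_\Sigma(E\dot q)$, where $\dot q$ is the derivative of $q(A)$. Suppose $\dot\chi=0$. Apply this formula to $q'qq''$, where $q'$ and $q''$ act as arbitrary matrices on $\Sigma$ by Burnside's theorem. It follows that $\dot q|_\Sigma=0$. Differentiation therefore induces a derivation of $\operatorname{End}(\Sigma)$, which is inner.

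With $n=\dim\Sigma$, the restrictions $Z|_\Sigma$ fill a space of dimension $kn^2$, while inner derivations have dimension $n^2-1$. The functionals $\dot\chi$ thus span a space of dimension at least $(k-1)n^2+1\ge2$. Hence $e=1$.

**Step 3: $N=\Sigma$, and $N$ is stationary along its free directions.** Let $\Sigma(\theta)$ be the submodule generated by the rows of $E(\theta)$. It is $\mathbb F$-semialgebraic, hence analytic on $S$, and $\Sigma(\theta_*)=\Sigma$.

Differentiate it in a direction $Z$ with rows in $N$. By equation 7, the reduction of $\Gamma$ modulo $N$ is a module homomorphism $\Sigma\to M/N$. Step 2 forces it to vanish. Thus equation 7 maps the space of linear maps $\Sigma\to N/\Sigma$ onto its $k$-fold product. Since $k\ge2$, we get $N=\Sigma$. The same equation then gives $\Gamma=0$ along every free direction.

**Step 4: $S$ contains an open piece of the leaf.** At $\theta_*$, the subspace $\Sigma(\theta)$ is silent, its free directions are tangent to $S$, and its derivative along them is zero. These properties are $\mathbb F$-semialgebraic, so they hold nearby in $S$.

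Starting from $\theta_*$, short successive flows of the fields $V\mapsto(I-VV^*)\eta\nu$, with $\nu\in N$, therefore stay in $S$. For a unit column $\eta$ with $V^*\eta=0$, the bracket of the fields for $\nu$ and $\nu'$ is $\pm V(\nu^*\nu'-\nu'^*\nu)$. These fields and brackets span the tangent space of the leaf. By the Chow–Rashevskii theorem, $S$ contains a neighborhood of $\theta_*$ in the leaf.

On $S$ we have $\gamma^*X=c^*$ and $\operatorname{rank}Y\le\dim N$. By analytic continuation, $\gamma^*X\Pi=0$ and $\operatorname{rank}Y\le\dim N$ on the whole leaf. This contradicts Proposition 6. □

## C PROOFS FOR GLOBAL CONVERGENCE

Theorem 8 and semialgebraic stratification imply that any semialgebraic function of $\theta(t)$ is eventually $C^1$ and of constant sign. Its derivative is again a semialgebraic function of $\theta(t)$. Bounded functions of this kind therefore have integrable derivatives.

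The germs of these functions form a Hardy field of finite transcendence degree over $\mathbb R$. This remains true after adjoining $t$, $\int\kappa$, and $\exp\int\kappa$. In such a field, every element tending to $+\infty$ eventually exceeds some iterated logarithm $\log_nt$ (Rosenlicht, 1983).

*Proof of Theorem 9.* Let $\phi_t$ be the flow. Let $\xi$ range over the tangential projections of constant rational vectors, and put $v_\xi(t)=D\phi_t(\theta)\xi(\theta)$. Consider the sets of initial points that satisfy, for all $t\ge t_0$, one of the conditions

$$\|\phi_t(\theta)\|\le n,\qquad \langle b,v_\xi(t)\rangle\ge\log_nt;\tag{9}$$

$$|\psi(\phi_t(\theta))|\le t^{-1/n},\qquad d\psi(v_\xi(t))\ge1/n.\tag{10}$$

Here $n$ and $t_0$ are positive integers, $b$ is a rational vector, and $\psi$ is a polynomial over $\mathbb F$. There are countably many such sets, and each is closed. None has interior: integrating the second inequality along a short integral curve of $\xi$ contradicts the first as $t\to\infty$. Fix an initialization outside their union.

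We use asymptotic integration in the manner of Levinson (1948). The variational equation is

$$\dot v=-\mathcal Hv+O(\|\nabla\mathcal L\|\,\|v\|),$$

where the last term comes from the curvature of $\mathcal M$ and has an integrable coefficient.

(i) Suppose $\int\kappa=\infty$, so that $\kappa>0$ eventually. Choose semialgebraically a unit eigenvector $e(t)$ of $\mathcal H$ with eigenvalue $-\kappa$. It has finite variation and a limit $e_\infty$. Put $m(t)=\exp\int_T^t\kappa$ and $w=v/m$. Then

$$\dot w=-(\mathcal H+\kappa I)w+O(\|\nabla\mathcal L\|\,\|w\|).$$

For large $T$, every solution satisfies $\|w(t)\|\le2\|w(T)\|$ for $t\ge T$. Also,

$$\tfrac{d}{dt}\langle w,e\rangle=O\big((\|\nabla\mathcal L\|+\|\dot e\|)\|w\|\big).$$

Taking $w(T)=e(T)$ with $T$ large gives $\langle e_\infty,w(t)\rangle\ge\frac12$. Since all solutions $w$ are bounded, we can approximate the initial vector by some $\xi(\theta)$ and $e_\infty$ by a rational $b$, obtaining $\langle b,v_\xi(t)\rangle\ge m(t)/4$. Since $m\to\infty$, condition 9 holds. This is a contradiction.

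(ii) By (i), all solutions of the variational equation are bounded. Let $\zeta$ be neutral and solve the equation with $v(T)=\zeta(T)$. The identity

$$-\langle v-\zeta,\mathcal Hv\rangle=-\mathcal H[v-\zeta/2]+\tfrac14\mathcal H[\zeta]$$

gives

$$\tfrac d{dt}\|v-\zeta\|^2\le\omega(t)\big(1+\|v-\zeta\|^2\big),$$

where $\omega$ is integrable and independent of $T$. Hence $\sup_{t\ge T}\|v-\zeta\|\to0$ as $T\to\infty$.

Suppose the limit $\zeta_\infty$ is not in $T(\theta_\infty)$. Choose an $\mathbb F$-polynomial with $\psi(\theta_\infty)=0$ and $d\psi(\zeta_\infty)>0$. For large $T$, we have $\liminf d\psi(v(t))>0$. By boundedness of solutions, the same holds for some $v_\xi$. Since $\psi(\theta(t))=O(t^{-\delta})$, condition 10 holds, which is again a contradiction. □

*Proof of Proposition 10.* Write $\Lambda_h=(\Lambda+\Lambda^*)/2$. Let $\nu$ be a row and let $V^*\eta=0$. Both $\eta\nu$ and $i\eta\nu$ are tangent directions. The last bracket in equation 6 is a complex quadratic form, so it changes sign under multiplication by $i$. Therefore

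$$\mathcal H[\eta\nu,0]+\mathcal H[i\eta\nu,0]=2\|\eta\|^2\,\nu\Lambda_h\nu^*.\tag{11}$$

In particular, $\Lambda_+=\Lambda_h+\kappa I\succeq0$.

Choose semialgebraically an orthonormal eigenbasis of rows $\nu_l(t)$ for $\Lambda_+$, with eigenvalues $\lambda_l(t)$ in increasing order. Each $\nu_l$ has finite variation. Let $N$ be the span of the limits of those $\nu_l$ for which $\lambda_l$ is integrable.

Let $m=\operatorname{rank}Y(\theta_\infty)$. The $m$ largest singular values of $Y(t)$ stay bounded away from zero, while $\|KY\|\le\|\nabla\mathcal L\|$. Thus $K$ is within $O(\|\nabla\mathcal L\|)$ of a matrix of rank at most $r-m$. The same holds for $\Lambda=KX$ and, by equation 2, for $\Lambda_h$. At least $d-r+m$ eigenvalues of $\Lambda_+$ are consequently $O(\kappa+\|\nabla\mathcal L\|)$. Hence $\dim N\ge d-r+m$.

Equation 5 gives

$$|\nu_lc|^2+\sum_x(\nu_lA_x)\Lambda_+(\nu_lA_x)^*\le\lambda_l+O(\kappa+\|\nabla\mathcal L\|).$$

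If $\lambda_l$ is integrable, every term on the left is integrable. Then $\nu_lc\to0$, and the limit of $\nu_lA_x$ has no component along a limiting eigenvector whose eigenvalue is nonintegrable. Thus $N$ is silent.

For the same indices and any constant $\eta$, the field $((I-VV^*)\eta\nu_l,0)$ has finite variation. By equation 11, its Hessian value is at most $(2\lambda_l+\kappa)\|\eta\|^2$. It is therefore neutral, and the limits of these fields span the free directions. □

*Proof of Theorem 11.* Take an initialization outside the meagre set of Theorem 9. Since $d\ge r$, Proposition 10 supplies a silent subspace of dimension at least $\operatorname{rank}Y(\theta_\infty)$. Its free directions lie in $T(\theta_\infty)$ by Theorem 9. Theorem 7 forces $Y(\theta_\infty)=0$, so $\mathcal L(\theta_\infty)=0$. By the Baire category theorem, initializations with limiting loss zero are dense.

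A semialgebraic analytic function has finitely many critical values. The limiting loss is therefore zero exactly when the loss falls below every positive critical value at some finite time. This is an open condition on the initialization. Propositions 3 and 4 give exactness and the rate. □

*Proof of Corollary 12.* Equation 1 gives $\alpha X^*=\beta$, $A_xX^*=X^*B_x$, and $c=X^*\gamma$. Thus $\nu\mapsto\nu X^*$ maps the model onto the minimal target realization. Its kernel is the stated subspace, because the vectors $B_w\gamma$ span $\mathbb K^r$. □

## D PROOFS FOR ALMOST-SURE CONVERGENCE

We call infinitesimal unitary changes of state basis *gauge directions*. Equations 2 and 4–6 hold in any basis for the target.

*Proof of Theorem 13.* Consider a degenerate saddle. Since $1+(k-1)d>r$, there is $\eta\ne0$ with $V^*\eta=0$ and $G\eta=0$. Equation 6 with $\Delta=\eta\nu$ shows that $\Lambda\succeq0$. By equation 5, the left kernel $N$ of $\Lambda$ is silent. Hence $NK=0$ and $s=\operatorname{rank}\Lambda=\operatorname{rank}K<r$.

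Place $N$ in the last coordinates. Then

$$X=[X_0,X_N],\qquad K=(K_0;0),\qquad \Lambda_0=K_0X_0\succ0,\qquad K_0X_N=0.$$

The first $s$ states form a critical model $\theta_0=(V_0,c_0)$ of width $s$, with associated matrices $G_0$ and $Y_0$. Let $Z$ be the block of the last $d-s$ columns of $V$ in the rows belonging to $V_0$. The claimed block form says that $Z=0$.

**Step 1: reduced models are generically nondegenerate.** Write $\tau=(\beta,B_x,\gamma)$ and

$$\Theta(\theta)=(\alpha K,\ Xc,\ XA_1K,\dots,XA_kK).$$

The derivative of $\gamma^*Xc$ in the target is

$$\alpha K\dot\beta^*+\dot\gamma^*Xc+\sum_x\operatorname{tr}(\dot B_x^*XA_xK).$$

Thus $\partial_\tau\nabla_\theta\mathcal L$ has the same real rank as $d\Theta$.

Consider a width-$s$ model with $KX$ invertible. It is minimal. The matrix $XK=\beta^*\alpha K+\sum_xB_x^*XA_xK$ is a linear function of $\Theta$. Fix a left inverse $J_1$ of $X$ and a right inverse $J_2$ of $K$ at this model, and put $H=J_1XKJ_2$ nearby. The spectral reconstruction

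$$(\alpha KJ_2,\ H^{-1}J_1XA_xKJ_2,\ H^{-1}J_1Xc)$$

is a smooth function of $\Theta$, and equals the model conjugated by $KJ_2$. Hence $\ker d\Theta$ consists of infinitesimal changes of basis $\Omega$. Tangency to the whitening constraint requires $\Omega-\sum_xA_x^*\Omega A_x$ to be skew-Hermitian. By equation 3, $\Omega$ is then skew-Hermitian.

So $d\Theta$ is injective modulo gauge. Denote its real rank by $n_s$. By parametric transversality, for almost every $\tau$, all critical models of width $s<r$ with $KX$ invertible are nondegenerate modulo gauge.

**Step 2: $X_N=0$.** The targets that admit a degenerate saddle with $Z\ne0$ form a semialgebraic set. Suppose this set is not null. Semialgebraic choice then gives an analytic family $\theta(\tau)$ of such saddles over an open set of targets, with $N$, $s$, and $\operatorname{rank}Y_0$ constant. Choose $\tau$ in this set satisfying Step 1. Change the target basis so that our normalization holds at $\tau$.

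The family lies in the manifold $\mathcal M_N$ of models for which $N$ is silent. This manifold fibers over the width-$s$ models, with the leaves as fibers. Since $\mathcal H\succeq0$ and $\mathcal L$ is constant on leaves and gauge orbits, $\mathcal H$ annihilates their tangent spaces. Differentiating the criticality equation in $\tau$ therefore gives $\operatorname{rank}d\Theta\le n_s$.

The restriction of $d\Theta$ to $T\mathcal M_N$ already has rank $n_s$. Every first-order variation of $\Theta$ is consequently realized within $\mathcal M_N$.

Put $O=[c,A_1K,\dots,A_kK]$ and $W=[\gamma,B_1,\dots,B_k]$. Then $K=OW^*$ and $WW^*=I$. The matrix $XO$ is part of $\Theta$ and has rank $s$ on $\mathcal M_N$ near $\theta$. Its derivative in any direction therefore maps $\ker(XO)=\ker O$ into $\operatorname{range}X_0$. Let $D$ denote the last $d-s$ rows of $\dot O$. Since $\operatorname{range}X_0\cap\ker K_0=0$, we obtain

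$$X_NDy=0\qquad\text{for all }y\in\ker O.\tag{12}$$

Let $A_x^N$ be the lower-right block of $A_x$, and define

$$\Psi(D)=[0,A_1^NDW^*,\dots,A_k^NDW^*].$$

The last entries of $c$ and the lower-left blocks of the $A_x$ can be varied arbitrarily within $T\mathcal M$. The attainable matrices $D$ are thus exactly those for which $D-\Psi(D)$ has rows in $\mathcal W=\mathbb K\oplus(\operatorname{row}K_0)^k$. Let $\Pi_{\mathcal W}$ be the orthogonal projector onto this space.

We have $\|\Psi(D)\|\le\|D\|$. Hence $D=\Psi(D)(I-\Pi_{\mathcal W})$ implies $D=\Psi(D)$. This gives $DW^*=\sum_xA_x^NDW^*B_x^*$, so $DW^*=0$ and $D=0$. The equation

$$D=C+\Psi(D)(I-\Pi_{\mathcal W})$$

is therefore solvable for every $C$ with rows in $\mathcal W$. In other words, $D\Pi_{\mathcal W}$ is arbitrary.

The rows of $O$ span an $s$-dimensional subspace of $\mathcal W$, and $\dim\mathcal W=1+ks>s$. Choose $y=\Pi_{\mathcal W}y\ne0$ in $\ker O$. Then $Dy$ is arbitrary, and equation 12 gives $X_N=0$.

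**Step 3: $Z=0$.** Equation 4 now gives $G_0Z=0$, and whitening gives $V_0^*Z=0$. Let $\eta$ be a nonzero column of $Z$, so that $Y_0\eta=0$. For $y\in\ker K$, move the target along the line with

$$\dot\gamma=0,\qquad \dot\beta^*=y\bar\eta_0,\qquad \dot B_x^*=y\eta_x^*J_1,$$

where $J_1X_0=I$. This leaves $X_0$ and $K_0$ unchanged and replaces $Y_0$ by $Y_0+ty\eta^*$. The model $\theta_0$ stays critical. By nondegeneracy, it remains the reduced model of our family up to gauge. Since $\operatorname{rank}Y_0$ is constant, $y\in\operatorname{range}Y_0$. Hence $\operatorname{range}Y=\operatorname{range}Y_0=\ker K$.

Let $\mathcal X$ be the space of matrices with columns in $\ker K$ and rows in $N$. As $\Delta$ ranges over the free directions, $G\Delta=Y\Delta$ ranges over $\mathcal X$. These directions lie in $\ker\mathcal H$ and preserve $K$, so the three residuals in equation 2 have zero derivative along them.

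The first residual gives $\gamma^*X'=0$. The third shows that $KX'$ is Hermitian. Since $KX'=KX'\Pi$ and $\Pi K=0$, we get $KX'=0$. The second then gives $KB_x^*X'=0$ for every $x$.

The injective map $\mathcal R$ thus sends $\mathcal X$ into itself, and hence onto itself. Therefore $\gamma^*$ annihilates $\ker K$ and every $B_x^*$ preserves it. Since $s<r$, this contradicts (O). The block form follows for almost every target.

**Step 4: the Hessian kernel.** At a saddle in block form, let $(\Delta,u)\in\ker\mathcal H$. The reduced model is reachable. By equation 3, the map $\Omega\mapsto\Omega-\sum_xA_x^*\Omega A_x$ is invertible on the upper-left and off-diagonal blocks. After subtracting a gauge direction and a leaf direction, we may therefore assume $V^*\Delta=0$ and $\Delta\Pi=0$.

Split the remaining columns of $\Delta$ into $\Delta^0$, in the rows of $V_0$, and $\Delta^N$, in the other rows. Equation 6 becomes

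$$0=\mathcal H_0[\Delta^0,u_0]+\|u_N\|^2+\operatorname{tr}\big(\Delta^N\Lambda_0(\Delta^N)^*\big).$$

The reduced Hessian $\mathcal H_0$ is positive semidefinite and nondegenerate modulo gauge. No nonzero gauge direction satisfies $V_0^*\Delta^0=0$. Hence $(\Delta,u)=0$.

Thus $\ker\mathcal H$ is spanned by gauge and leaf directions. It is the image of the differential of the map that applies a unitary change of basis to a point of the leaf. Restricting this map to a slice complementary to the kernel of its differential gives the required submanifold. □

*Proof of Theorem 14.* Let $F$ be the time-one map of the flow or the fixed-step update. Since $\mathcal L\ge0$, we have $\|X^*\gamma\|\le\|f\|$. The compact set $\{\|c\|\le R\}$ is therefore forward invariant when $\varepsilon\le1$.

For sufficiently small $\varepsilon$, the update is a local diffeomorphism there, moves by at most $2\varepsilon\|\nabla\mathcal L\|$, and lowers the loss by at least $\frac\varepsilon2\|\nabla\mathcal L\|^2$. Every orbit then converges to a critical point (Absil et al., 2005). At a critical point, $DF$ is $e^{-\mathcal H}$ or $I-\varepsilon\mathcal H$, and we take $\varepsilon$ small enough that its eigenvalues are positive.

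Preimages of null sets under $F$ are null. By the center-stable manifold theorem, the orbits that converge to points with a negative Hessian eigenvalue form a null set (Lee et al., 2019). By a countable covering, it remains to treat limits near one degenerate saddle $\theta_*$. Let $\mathcal L_*$ be its loss, and let $\mathcal F$ be the submanifold from Theorem 13.

Choose analytic coordinates $(a,b)$ with $\mathcal F=\{b=0\}$. Near $\theta_*$, the loss is strongly convex in $b$ and $\min_b\mathcal L(a,b)\le\mathcal L_*$. Consequently,

$$\mathcal L-\mathcal L_*\le C\|\nabla\mathcal L\|^2 .$$

All nearby critical points have value $\mathcal L_*$. Along an orbit converging to one of them, the excess loss decays geometrically, and each step is bounded by a constant times its square root. The orbit therefore converges at rate $O(\rho^n)$ for some $\rho<1$ independent of the orbit.

Increase $\rho$ beyond every eigenvalue of $DF(\theta_*)$ that is less than one, and shrink the neighborhood. At each critical point in it, exactly $\operatorname{codim}\mathcal F$ eigenvalues lie below $\rho$, and the others lie above. Each orbit under consideration eventually enters the local strong stable manifold of its limit. These manifolds have dimension $\operatorname{codim}\mathcal F$ and vary in a $C^1$ manner along each stratum of the critical set (Hirsch et al., 1977). Their union is null if the critical set has local dimension less than $\dim\mathcal F$.

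The critical set is an analytic subset of the connected graph $\{\partial_b\mathcal L=0\}$, which has dimension $\dim\mathcal F$. If it filled this graph, then $\mathcal L\ge\mathcal L_*$ near $\theta_*$. Nearby points of the leaf would be local minima, so the whole leaf would be critical by analyticity. On the leaf we would have $\gamma^*X\Pi=0$ and $\operatorname{rank}Y\le r-s\le\dim N$. This contradicts Proposition 6.

Almost every orbit therefore converges to a point with $\mathcal L=0$. The inequality in the proof of Proposition 4 gives exponential decay for the flow and geometric decay for the iteration. □
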